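\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Td}{\Theta_{\mathrm{dis}}}
\newcommand{\oR}{\overline{R}}
\newcommand{\uR}{\underline{R}}
\newcommand{\oT}{\overline{T}}

\title{A short proof of Sart's risk bound\\ for robust parametric estimation via testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the robust estimator of a density that Sart obtained by shrinking a rectangle of parameters with the help of tests. We give a short and self-contained proof of its non-asymptotic Hellinger risk bound, in every dimension, under the original assumptions and with explicit constants. The probabilistic part is a single union bound, in which the tests are ranked by the distance between the two densities they compare. The geometric part, which previously required a long induction on the coordinates, follows from looking at the last tested corner that lies below a given point.
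\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations with a common unknown density $s$ with respect to a measure $\mu$. We wish to estimate $s$ by an element of a parametric family of densities $\F=\{f_\theta,\ \theta\in\Theta\}$, which need not contain $s$. The loss is the squared Hellinger distance
\[
h^2(f,g)=\frac12\int\bigl(\sqrt f-\sqrt g\bigr)^2\dmu=1-\int\sqrt{fg}\dmu .
\]

\subsection{About Sart's estimator}

Le Cam \cite{LeCam}, Birg\'e \cite{Birge} and Baraud \cite{Baraud} showed how to derive estimators from tests between the points of a net. Testing all the pairs is expensive. Sart \cite{Sart} avoids this by building nested rectangles in $\Theta\subset\mathbb{R}^d$, each obtained from the previous one by discarding points that are close to the loser of a test. His main theorem states that the center $\hat\theta$ of the last rectangle satisfies
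\begin{equation}\label{eq:risk}
\P\Bigl[Ch^2(s,f_{\hat\theta})\ge h^2(s,\F)+\frac{D_\F}{n}+\xi\Bigr]\le \e^{-n\xi}\qquad\text{for all }\xi>0,
\end{equation}
where $D_\F$ plays the role of a dimension. It appears in \cite{Sart} as Theorem~2.1 for $d=1$, as Theorem~4.1 for $d\ge2$, and in an abstract form as Theorem~5.1.

\subsection{The known proof}

The only proof we know of is the original one, which has two parts. The first bounds the value of the test statistic uniformly over all the pairs of the net. It imports a deviation inequality for a weighted empirical process (Lemma~1 of Baraud \cite{Baraud}), which itself rests on a Bernstein-type inequality. A chain of weighted triangle inequalities then turns this bound into information on the discarded points. The second part, which fills the Appendix of \cite{Sart}, checks that the algorithm only discards points that some test has rejected. It uses a hierarchy of partitions of the iterations, three auxiliary claims and an induction on the coordinates.

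\subsection{The purpose of this paper}

We prove the three forms of the theorem, for the same estimator and the same range of tuning parameters, without relying on any result of these papers. Both parts become simpler.

In the first part, no empirical process is needed. Only the sign of a test matters, and only for the pairs that could reject a fixed good parameter. When these pairs are listed by increasing length, the $k$th one errs with probability at most $k^{-2}\e^{-1-n\xi}$, and it remains to sum over $k$. In the second part, we do not reconstruct the covering built by the algorithm. We identify directly a test that rejects a given discarded point $x$: it is the last one lost by a corner lying below $x$ in every coordinate.

Several ingredients are borrowed. The bound (\ref{eq:mean}) on the mean of the test and its derivation are due to Baraud \cite[Proposition~2]{Baraud}; see also Modak et al.\ \cite{Modak}. Summing exponential error bounds of tests over a net is the method of Le Cam \cite{LeCam} and Birg\'e \cite{Birge}, and union bounds with summable weights are classical, as in Barron and Cover \cite{BarronCover}. Baraud \cite{BaraudBayes} and Baraud and Romon \cite{BaraudRomon} work with Laplace transforms of tests in place of empirical processes, but for other, randomized, estimators. From Sart \cite{Sart} we keep the coordinatewise counting of the net, the comparison (\ref{eq:diam}), and the idea of examining the step at which the good parameter is lost. His comparison with the maximum likelihood estimator and his complexity bounds are separate results, which we do not revisit.

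\subsection{Organization of the paper and notation}

Sections~\ref{sec:one} and~\ref{sec:multi} recall the procedures of \cite{Sart} and state the risk bounds, first in dimension one and then in higher dimension. All the proofs are in Section~\ref{sec:proofs}.

We abbreviate $h(f_\theta,f_{\theta'})$ to $h(\theta,\theta')$, and we set $h(s,\F)=\inf_{\theta\in\Theta}h(s,f_\theta)$ and $\B(\theta,r)=\{x\in\Theta,\ h(\theta,x)\le r\}$. Inequalities between vectors are understood coordinatewise. We write $|E|$ for the number of elements of $E$, and $\N=\{0,1,\ldots\}$.

\section{Models with a one-dimensional parameter}\label{sec:one}

\subsection{Assumption on the model}

In this section $\Theta=[m,M]$ with $m<M$.

\begin{assumption}\label{ass:one}
For some positive $\alpha,\uR,\oR$ and all $\theta,\theta'\in\Theta$,
\[
\uR|\theta-\theta'|^\alpha\le h^2(\theta,\theta')\le\oR|\theta-\theta'|^\alpha .
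\]
\end{assumption}

\subsection{Definition of the test}\label{sec:test}

Baraud's statistic between two densities $f$ and $g$ is
\begin{equation}\label{eq:test}
\oT(f,g)=\frac1n\sum_{i=1}^n\psi(X_i)+\int\psi\,\frac{f+g}{2}\dmu,
\qquad\text{where }\psi=\frac{\sqrt g-\sqrt f}{\sqrt{f+g}}
\end{equation}
and $0/0=0$. Given $t\in(0,1]$, let $\varepsilon=t(\oR n)^{-1/\alpha}$ and $\Td=\Theta\cap(m+\varepsilon\N)$. Let $\pi$ round a parameter down to this grid, and set
\[
T(\theta,\theta')=\oT(f_{\pi(\theta)},f_{\pi(\theta')})=-T(\theta',\theta).
\]
Throughout the paper, $\kappa$ is any number in $(0,\bar\kappa)$, where $\bar\kappa=3/2-\sqrt2=(1-1/\sqrt2)^2$. We say that the ordered pair $(\theta,\theta')$ \emph{rejects} a point $x$ if
\[
T(\theta,\theta')\ge0\qquad\text{and}\qquad x\in B_{\theta,\theta'}:=\B\bigl(\theta,\sqrt\kappa\,h(\theta,\theta')\bigr).
\]
We shall use three constants that depend only on $\kappa$:
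\begin{equation}\label{eq:const}
\gamma=\frac{\sqrt{\bar\kappa}-\sqrt\kappa}{2},\qquad
\rho=\sqrt\kappa+\gamma=\sqrt{\bar\kappa}-\gamma,\qquad
c=\frac{256}{\gamma^2}.
\end{equation}
Note that $0<\gamma<\rho<0.3$.

\subsection{Estimation procedure}

For $\theta<\theta'$, the statistician chooses positive numbers $\overline r(\theta,\theta')$ and $\underline r(\theta,\theta')$ such that
\begin{equation}\label{eq:radii1}
\Theta\cap[\theta,\theta+\overline r(\theta,\theta')]\subset B_{\theta,\theta'},\qquad
\Theta\cap[\theta'-\underline r(\theta,\theta'),\theta']\subset B_{\theta',\theta}.
\end{equation}

\begin{algo}\label{algo:one}
Start from $\Theta_1=\Theta$. Given $\Theta_i=[\theta,\theta']$, obtain $\Theta_{i+1}$ as follows. If $T(\theta,\theta')\ge0$, raise the left endpoint by $\min\{\overline r(\theta,\theta'),(\theta'-\theta)/2\}$. If $T(\theta,\theta')\le0$, lower the right endpoint by $\min\{\underline r(\theta,\theta'),(\theta'-\theta)/2\}$. Stop at the first interval $\Theta_N$ of length at most $\eta$ and return its center $\hat\theta$.
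\end{algo}

\subsection{The risk bound}

\begin{theorem}[Theorem 2.1 of \cite{Sart}]\label{thm:one}
Let Assumption~\ref{ass:one} hold, let $0<\eta\le(\oR n)^{-1/\alpha}$, and suppose that Algorithm~\ref{algo:one} terminates. Then $\hat\theta$ satisfies (\ref{eq:risk}) with
\[
D_\F=\max\Bigl\{1,\ \log\Bigl(1+t^{-1}\bigl(c\oR/(\alpha\uR)\bigr)^{1/\alpha}\Bigr)\Bigr\},
\qquad C=\frac{\gamma^2}{196\,Q},\qquad Q=\oR/\uR .
\]
One may take $Q=1$ if $h(x,x')\le h(\theta,\theta')$ whenever $m\le\theta\le x<x'\le\theta'\le M$.
\end{theorem}

\section{Models with a multi-dimensional parameter}\label{sec:multi}

\subsection{Assumption and definition of the test}

We now take $\Theta=\prod_{j=1}^d[m_j,M_j]$ with $m_j<M_j$.

\begin{assumption}\label{ass:multi}
For some positive $\alpha_j,\uR_j,\oR_j$ $(1\le j\le d)$ and all $\theta,\theta'\in\Theta$,
\[
\max_j\uR_j|\theta_j-\theta'_j|^{\alpha_j}\le h^2(\theta,\theta')\le\max_j\oR_j|\theta_j-\theta'_j|^{\alpha_j}.
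\]
\end{assumption}

Given $t_j\in(0,d^{1/\alpha_j}]$, let $\varepsilon_j=t_j(\oR_jn)^{-1/\alpha_j}$ and $\Td=\Theta\cap\prod_j(m_j+\varepsilon_j\N)$. The map $\pi$ rounds each coordinate down to this grid, so that
\begin{equation}\label{eq:round}
h^2(\theta,\pi(\theta))\le\max_j\oR_j\varepsilon_j^{\alpha_j}\le d/n .
\end{equation}
The test $T$, the balls $B_{\theta,\theta'}$ and rejection are defined as in Section~\ref{sec:test}.

\subsection{Estimation procedure}

Let $d\ge2$ and let $\Theta_i=\prod_j[a_j,b_j]$ be the current rectangle. The statistician chooses numbers $\uR_{i,j}\ge\uR_j$ with which the lower bound of Assumption~\ref{ass:multi} holds on $\Theta_i$. For distinct $\theta,\theta'\in\Theta_i$, the statistician also chooses positive radii, which may depend on $\Theta_i$, such that
\begin{equation}\label{eq:radii}
\Theta_i\cap\prod_{j=1}^d\bigl[\theta_j-\underline r_j(\theta,\theta'),\ \theta_j+\overline r_j(\theta,\theta')\bigr]\subset B_{\theta,\theta'} .
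\end{equation}
Two corners then move like odometers along two opposite faces of $\Theta_i$. What follows is Algorithm~2 of \cite{Sart}, with the coordinates renumbered to lighten the notation.

\begin{algo}[from $\Theta_i$ to $\Theta_{i+1}$]\label{algo:multi}\leavevmode
\begin{enumerate}
\item Choose an index that maximizes $\uR_{i,j}(b_j-a_j)^{\alpha_j}$. Renumber the coordinates so that this index is $d$, the others being taken in any prescribed order.
\item Place the lower corner at $\theta=(a_1,\ldots,a_d)$ and the upper corner at $\theta'=(a_1,\ldots,a_{d-1},b_d)$. Set $\varrho_j=\overline r_j(\theta,\theta')$ and $\varrho'_j=\overline r_j(\theta',\theta)$ for $j<d$, and $\varrho_d=\varrho'_d=(b_d-a_d)/2$.
\item Repeat the following round until at least one corner has finished. Compute $\tau=T(\theta,\theta')$, $r_j=\overline r_j(\theta,\theta')$ for $j\le d$, $r'_j=\overline r_j(\theta',\theta)$ for $j<d$, and $r'_d=\underline r_d(\theta',\theta)$. If $\tau\ge0$, \emph{update} the lower corner:
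\begin{enumerate}
\item set $\varrho_1\leftarrow r_1$, and $\varrho_j\leftarrow\min(\varrho_j,r_j)$ for $2\le j\le d$;
\item let $p$ be the smallest $j<d$ such that $\theta_j+\varrho_j<b_j$, or $p=d$ if there is none;
\item if $p<d$, set $\theta\leftarrow(a_1,\ldots,a_{p-1},\theta_p+\varrho_p,\theta_{p+1},\ldots,\theta_d)$; if $p=d$, the corner has \emph{finished}.
\end{enumerate}
If $\tau\le0$, update the upper corner by the same rules, with $\theta',\varrho',r'$ in place of $\theta,\varrho,r$.
\item If the lower corner has finished, replace $a_d$ by $a_d+\varrho_d$. If the upper corner has finished, replace $b_d$ by $b_d-\varrho'_d$. The resulting rectangle is $\Theta_{i+1}$.
\end{enumerate}
\end{algo}

Since $\varrho_d$ and $\varrho'_d$ never increase, $\Theta_{i+1}$ is a non-empty subset of $\Theta_i$. One starts from $\Theta_1=\Theta$ and stops at the first rectangle $\Theta_N$ such that $b_j-a_j\le\eta_j$ for all $j$. The estimator $\hat\theta$ is its center.

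\subsection{The risk bound}

Let $A=\sum_{j=1}^d1/\alpha_j$. This is $d$ divided by the harmonic mean of the $\alpha_j$.

\begin{theorem}[Theorem 4.1 of \cite{Sart}]\label{thm:multi}
Let Assumption~\ref{ass:multi} hold with $d\ge2$, let $0<\eta_j\le d^{1/\alpha_j}(\oR_jn)^{-1/\alpha_j}$ for all $j$, and suppose that the procedure terminates. Then $\hat\theta$ satisfies (\ref{eq:risk}) with $C=\gamma^2/(196\,Q)$, $Q=\max_j\oR_j/\uR_j$ and
\begin{equation}\label{eq:D}
D_\F=\max\Bigl\{d,\ \sum_{j=1}^d\log\Bigl(1+t_j^{-1}\bigl(cA\oR_j/\uR_j\bigr)^{1/\alpha_j}\Bigr)\Bigr\}.
\end{equation}
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{A general risk bound}

The abstract form of the theorem covers all $d\ge1$ and allows the $\uR_j$ to be replaced by local constants. Let $\Lambda=\sum_j\log(1+(M_j-m_j)/\varepsilon_j)$, and let $\uR_j^{(n)}\ge\uR_j$ be such that
\begin{equation}\label{eq:local}
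h^2(\theta,\theta')\ge\max_j\uR^{(n)}_j|\theta_j-\theta'_j|^{\alpha_j}
\qquad\text{whenever }h^2(\theta,\theta')\le c\Lambda/n .
\end{equation}
We denote by $D$ the right-hand side of (\ref{eq:D}) with $\uR_j^{(n)}$ in place of $\uR_j$. The choice $\uR_j^{(n)}=\uR_j$ is always allowed and gives $D=D_\F$.

\begin{theorem}[Theorem 5.1 of \cite{Sart}]\label{thm:general}
Let Assumption~\ref{ass:multi} hold. Let $\Theta=\Theta_1\supset\cdots\supset\Theta_N$ be non-empty sets; they and their number may be random. Let $\delta\ge0$ be a function on $\Theta^2$ that vanishes on the diagonal. Suppose that, for each $i<N$, every point of $\Theta_i\setminus\Theta_{i+1}$ is rejected by some pair $(\theta,\theta')$ such that
\begin{equation}\label{eq:delta}
\sup_{x,x'\in\Theta_i}\delta(x,x')\le h(\theta,\theta').
\end{equation}
Then, for every $\theta_0\in\Theta$ with $h^2(s,f_{\theta_0})\le h^2(s,\F)+1/n$ and every $\xi>0$,
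\[
\P\Bigl[\frac{\gamma^2}{169}\inf_{x\in\Theta_N}\delta^2(\theta_0,x)\ge h^2(s,\F)+\frac Dn+\xi\Bigr]\le\e^{-n\xi}.
\]
\end{theorem}

\begin{remark}
In \cite{Sart}, each step comes with a finite list of pairs satisfying (\ref{eq:delta}), and one may discard points of $B_{\theta,\theta'}$ when $T(\theta,\theta')\ge0$ and points of $B_{\theta',\theta}$ when $T(\theta,\theta')\le0$. Such points are rejected by $(\theta,\theta')$ and by $(\theta',\theta)$ respectively, so the hypotheses made there imply those above.
\end{remark}

\subsection{Proof of Theorem \ref{thm:general}}

We use an error bound for one test and a count of grid points. Both are proved at the end of this subsection.

\begin{lemma}\label{lem:test}
If two densities $f,g$ satisfy $h(s,f)\le\rho\,h(f,g)$, then
$\P[\oT(f,g)\ge0]\le\exp(-\gamma^2nh^2(f,g)/8)$.
\end{lemma}

\begin{lemma}\label{lem:count}
For all $r\ge0$, $|\Td\cap\B(\theta_0,r)|\le\exp(2D+nr^2/c)$.
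\end{lemma}

Define $y>0$ by $y^2=h^2(s,\F)+D/n+\xi$. Since $D\ge d\ge1$, we have $h(s,f_{\theta_0})\le y$, and by (\ref{eq:round}) rounding moves a parameter by at most $y$ in Hellinger distance. Consider the finite, non-random set
\[
\mathcal S=\bigl\{(\pi(\theta),\pi(\theta')):\ \theta,\theta'\in\Theta,\ \ \theta_0\in B_{\theta,\theta'},\ \ h(\theta,\theta')\ge13y/\gamma\bigr\}.
\]
Let $(u,v)\in\mathcal S$ come from $(\theta,\theta')$, and let $H=h(u,v)$ be its length. Then $|H-h(\theta,\theta')|\le2y$, so that $H\ge12y/\gamma$ and
\[
h(s,f_u)\le y+h(\theta_0,u)\le 2y+\sqrt\kappa\,(H+2y)\le\sqrt\kappa\,H+3y\le\rho H .
\]
Thus Lemma~\ref{lem:test} applies to $(f_u,f_v)$. The same line shows that $h(\theta_0,u)\le H$, so both $u$ and $v$ lie in $\B(\theta_0,2H)$.

List the elements $(u_k,v_k)$ of $\mathcal S$ so that their lengths satisfy $H_1\le H_2\le\cdots$. The first $k$ pairs consist of grid points of $\B(\theta_0,2H_k)$. By Lemma~\ref{lem:count} and the value of $c$,
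\[
k^2\le|\Td\cap\B(\theta_0,2H_k)|^4\le\exp\bigl(8D+\gamma^2nH_k^2/16\bigr).
\]
Moreover $\gamma^2nH_k^2/16\ge9ny^2\ge8D+1+n\xi$. Therefore
\[
\sum_k\P\bigl[\oT(f_{u_k},f_{v_k})\ge0\bigr]
\le\sum_k\e^{-\gamma^2nH_k^2/8}
\le\sum_k\frac{\e^{8D-\gamma^2nH_k^2/16}}{k^2}
\le\sum_k\frac{\e^{-1-n\xi}}{k^2}\le\e^{-n\xi}.
\]
Hence, with probability at least $1-\e^{-n\xi}$, every pair $(\theta,\theta')$ that rejects $\theta_0$ has $h(\theta,\theta')<13y/\gamma$.

On this event, $\inf_{x\in\Theta_N}\delta(\theta_0,x)<13y/\gamma$. Indeed, the infimum is $0$ if $\theta_0\in\Theta_N$. Otherwise $\theta_0\in\Theta_i\setminus\Theta_{i+1}$ for some $i<N$, and we apply (\ref{eq:delta}), since $\Theta_i$ contains both $\theta_0$ and $\Theta_N$. This proves the theorem. \qed

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Write $\oT=\oT(f,g)$, $H=h(f,g)$, $a=h(s,f)$, $b=h(s,g)$ and $w=(f+g)/2$. The function $\psi$ of (\ref{eq:test}) satisfies $|\psi|\le1$ and $\psi\sqrt{2w}=\sqrt g-\sqrt f$. Since $2\sqrt w\ge\sqrt f+\sqrt g$, we also have $2h^2(s,w)\le a^2+b^2$. Completing the square as in \cite{Baraud},
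\begin{equation}\label{eq:mean}
\begin{aligned}
\E[\oT]=\int\psi\,(s+w)\dmu
&=\int\psi\bigl(\sqrt s-\sqrt w\bigr)^2\dmu+\sqrt2\int\bigl(\sqrt g-\sqrt f\bigr)\sqrt s\dmu\\
&\le a^2+b^2+\sqrt2\,(a^2-b^2).
\end{aligned}
\end{equation}
Now $a\le\rho H$, $b\ge(1-\rho)H$ and $\gamma=1-1/\sqrt2-\rho$, so
\[
\E[\oT]\le\bigl[(\sqrt2+1)\rho^2-(\sqrt2-1)(1-\rho)^2\bigr]H^2
=-\gamma\bigl(2\rho+\sqrt2\bigr)H^2\le-\sqrt2\,\gamma H^2 .
\]
Next, $|\psi|\sqrt s\le|\psi|\sqrt f+|\sqrt s-\sqrt f|\le|\sqrt g-\sqrt f|+|\sqrt s-\sqrt f|$. Taking norms in $L^2(\mu)$ gives $\E[\psi^2(X_1)]\le2(H+a)^2\le4H^2$.

Let $\lambda\in(0,1]$. As $\e^z\le1+z+z^2$ for $|z|\le1$, we have $\E[\e^{\lambda\psi(X_1)}]\le\exp(\lambda\E[\psi(X_1)]+4\lambda^2H^2)$. By independence,
\[
\P[\oT\ge0]\le\E\bigl[\e^{n\lambda\oT}\bigr]\le\exp\bigl(n\lambda\E[\oT]+4n\lambda^2H^2\bigr)
\le\exp\bigl(nH^2(4\lambda^2-\sqrt2\,\gamma\lambda)\bigr).
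\]
Take $\lambda=\sqrt2\,\gamma/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $z=nr^2/c$. If $z\ge\Lambda$, then $|\Td|\le\e^\Lambda\le\e^z$. Otherwise (\ref{eq:local}) applies. With $w_j=t_j^{-1}(cA\oR_j/\uR_j^{(n)})^{1/\alpha_j}$, it shows that every $u\in\B(\theta_0,r)$ satisfies
\[
|u_j-\theta_{0,j}|\le\bigl(r^2/\uR_j^{(n)}\bigr)^{1/\alpha_j}
=\varepsilon_jw_j(z/A)^{1/\alpha_j}\le\varepsilon_jw_j\,\e^{z/(A\alpha_j)} .
\]
On the grid, this leaves at most $1+2w_j\e^{z/(A\alpha_j)}\le(1+w_j)^2\e^{z/(A\alpha_j)}$ values for $u_j$. The product of these bounds over $j$ is at most $\e^{2D+z}$.
\end{proof}

\subsection{Discarded points are rejected}

\begin{lemma}\label{lem:cover}
In Algorithms~\ref{algo:one} and~\ref{algo:multi}, every $x\in\Theta_i\setminus\Theta_{i+1}$ is rejected by $(\theta,\theta')$ or by $(\theta',\theta)$, for some pair $(\theta,\theta')$ tested at step $i$.
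\end{lemma}

\begin{proof}
For Algorithm~\ref{algo:one} this is (\ref{eq:radii1}). For Algorithm~\ref{algo:multi}, we treat a point $x$ cut off because the lower corner has finished. The case of the upper corner is the same after reversing the $d$th axis.

Number the updates of the lower corner $1,\ldots,L$. Let $\theta^{(\ell)}$ be its position just before the $\ell$th update, and let $\varrho^{(\ell)}$ and $p^{(\ell)}$ be the values given by (a) and (b) in that update. Then $p^{(L)}=d$, and $x_d\le a_d+\varrho_d^{(L)}\le\theta_d^{(\ell)}+\varrho_d^{(\ell)}$ for all $\ell$.

Since $\theta^{(1)}\le x$, there is a \emph{last} index $\ell$ such that $\theta^{(\ell)}\le x$. It is enough to show that $x\le\theta^{(\ell)}+\varrho^{(\ell)}$. Indeed, (a) and (\ref{eq:radii}) then imply that the pair whose test caused the $\ell$th update rejects $x$.

Suppose on the contrary that $x_q>\theta_q^{(\ell)}+\varrho_q^{(\ell)}$ for some $q$, necessarily with $q<d$. Let $k\ge\ell$ be the first index such that $p^{(k)}\ge q$. The updates $\ell,\ldots,k-1$ only move coordinates of index less than $q$, so $\theta_j^{(k)}=\theta_j^{(\ell)}$ for $j\ge q$. Also $\varrho_q^{(k)}\le\varrho_q^{(\ell)}$, by (a) if $q\ge2$ and because $k=\ell$ if $q=1$. Hence $\theta_q^{(k)}+\varrho_q^{(k)}<x_q\le b_q$, and (b) gives $p^{(k)}=q$. Thus $k<L$ and, by (c),
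\[
\theta^{(k+1)}=\bigl(a_1,\ldots,a_{q-1},\ \theta_q^{(k)}+\varrho_q^{(k)},\ \theta_{q+1}^{(\ell)},\ldots,\theta_d^{(\ell)}\bigr)\le x .
\]
This contradicts the choice of $\ell$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:one} and \ref{thm:multi}}

The setting of Section~\ref{sec:one} is the case $d=1$ of Assumption~\ref{ass:multi}, and we then put $\uR_{i,1}=\uR$. Any pair $(\theta,\theta')$ tested at step $i$ has $\theta_d=a_d$ and $\theta'_d=b_d$, where the index $d$ maximizes $\uR_{i,j}(b_j-a_j)^{\alpha_j}$. So, for all $x,x'\in\Theta_i$,
\begin{equation}\label{eq:diam}
h^2(x,x')\le\max_j\oR_j(b_j-a_j)^{\alpha_j}\le Q\,\uR_{i,d}(b_d-a_d)^{\alpha_d}\le Q\,h^2(\theta,\theta').
\end{equation}
Under the monotonicity condition of Theorem~\ref{thm:one}, the inequality $h^2(x,x')\le Qh^2(\theta,\theta')$ holds directly with $Q=1$. In every case $Q\ge1$, and by Lemma~\ref{lem:cover} we may apply Theorem~\ref{thm:general} with $\delta=h/\sqrt Q$ and $D=D_\F$.

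Take $\theta_0$ and $y$ as in that theorem and its proof. With probability at least $1-\e^{-n\xi}$, some $x\in\Theta_N$ satisfies $h(\theta_0,x)<13\sqrt Q\,y/\gamma$. The stopping rule gives $h^2(x,\hat\theta)\le\max_j\oR_j\eta_j^{\alpha_j}\le d/n\le y^2$. Consequently,
\[
h(s,f_{\hat\theta})\le h(s,f_{\theta_0})+h(\theta_0,x)+h(x,\hat\theta)<2y+\frac{13\sqrt Q\,y}{\gamma}\le\frac{14\sqrt Q\,y}{\gamma},
\]
which is (\ref{eq:risk}) with $C=\gamma^2/(196\,Q)$. \qed

\end{document}
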